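# Low-Rank Approximation of a Co-occurrence Matrix in One Pass: Memory Bounds With and Without Deletions

Claude

*Autonomous unpublished manuscript*

## 1 Problem

Let $A$ and $B$ be $d\times n$ matrices of nonnegative integer counts, revealed one unit at a time in arbitrary order. How much memory is needed to find, after one pass, a matrix $\widehat M$ of rank at most $r$ with

$$\|A^TB-\widehat M\|\le\|A^TB-(A^TB)_r\|+\epsilon\|A\|\|B\|\;?\tag{1}$$

Here $\|\cdot\|$ is the spectral norm and $M_r$ is a best rank-$r$ approximation of $M$.

The question comes from a report of Wu [18], later developed in [19]. In one of its motivating examples, rows are users, columns are queries or ads, and $A^TB$ counts co-occurrences. Wu removes the second pass from an algorithm of Bhojanapalli, Jain and Sanghavi [3] by storing random projections $\Pi A$ and $\Pi B$. Following Cohen, Nelson and Woodruff [7], this takes about $n\rho/\epsilon^2$ numbers, where $\rho$ bounds the stable ranks $\|A\|_F^2/\|A\|^2$ and $\|B\|_F^2/\|B\|^2$. To our knowledge, this is still the best published bound for (1) in arbitrary order, even for counts.

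Other methods need more access to the data or give a different guarantee. Co-occurring directions [14] needs matching rows of $A$ and $B$ to arrive together. Sampling methods for nonnegative [6] or numerically sparse [4] products first compute weights from both factors. Coordinated sampling [9] summarizes the factors separately, but it stores whole rows and has Frobenius error $\epsilon\|A\|_F\|B\|_F$. The closest lower bounds are $\Omega(n\epsilon^{-2}\log(nd))$ bits for that Frobenius guarantee [5], and $\Omega(n^2/\epsilon^2)$ bits for estimating a whole covariance matrix from signed data split between two parties [15].

We determine how far the bound $n\rho/\epsilon^2$ can be improved on counts. The answer depends on whether counts can decrease. The table gives the memory in bits for streams of length at most $N$, with $\widetilde O$ hiding powers of $\log(ndN/\epsilon)$.

| Stream | Lower bound | Upper bound |
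|---|---|---|
| One pass, with deletions | $\Omega(n\rho\,\epsilon^{-2}\log N)$ | $O(n\rho\,\epsilon^{-2}\log N)$, from [7] |
| One pass, insertions only | $\Omega((n+\rho^2)\epsilon^{-2})$ | $\widetilde O((n+\rho^2)\epsilon^{-2})$ |
| Two passes, insertions only | not studied | $\widetilde O(n\epsilon^{-2})$ |

The lower bounds assume $2\le\rho\le n$, small $\epsilon$, and polynomially large $d$ and $N$. We count the memory kept between updates, and do not charge for random bits or for computation after the stream ends.

With deletions, the projection is therefore optimal up to a constant factor. Without them, it can be improved by a factor of $\min\{\rho,n/\rho\}$ and no more, up to logarithms. At $\rho=\sqrt n$, this is the difference between $n^{3/2}$ and $n$.

Section 2 describes the ideas and their origins. Section 3 states the theorems, and Section 4 proves them.

## 2 Key Idea

Our point of comparison is the following result of [7].

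**Lemma 1.** *Let $A,B$ have stable rank at most $\rho$, and let $\Pi\in\mathbb R^{k\times d}$ have independent uniform $\pm1/\sqrt k$ entries. If $k\ge C\rho/\epsilon^2$ for a large enough constant $C$, then $\|(\Pi A)^T\Pi B-A^TB\|\le\frac\epsilon2\|A\|\|B\|$ with probability at least $2/3$.*

By Weyl's inequality, any two matrices satisfy

$$\|M-\widetilde M_r\|\le\|M-M_r\|+2\|M-\widetilde M\|.\tag{2}$$

So Lemma 1 achieves (1) with $2nk$ integer counters of $O(\log N)$ bits each, with or without deletions.

The projection does not use nonnegativity. If $a_t$ denotes row $t$ of a nonnegative matrix $A$, then

$$\sum_t\|a_t\|_1^2=\|A\mathbf 1\|^2\le n\|A\|^2,\tag{3}$$

whereas for signed matrices the sum can be as large as $n\rho\|A\|^2$. Normalize $\|A\|=\|B\|=1$, and sample entry $(t,i)$ with probability proportional to $A_{ti}\|a_t\|_1$, as in [1, 4]. By (3), about $n/\epsilon^2$ samples bring the total variance of each row down to $\epsilon^2$.

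This is not quite enough, because $B$ may put all of its mass on the support of one column of $A$. We therefore also make the variance of each entry at most $\epsilon^2/\rho$, at a cost of $\rho^2/\epsilon^2$ samples. Our second lower bound shows that this cost is unavoidable.

To sample in this way, an algorithm must notice a heavy row while the row is growing. Deletions prevent this. One player inserts many dense rows, and a second thins all but one of them down to a single entry. The second player does not need to know the surviving entries. By sparing each row in turn, he learns about all of them, and there is room for about $n\rho/\epsilon^2$ of them. Hiding information among undeleted entries follows Konrad [12] and Dark and Konrad [10]. The extra logarithm comes from geometric scaling, as in [5].

For insertions, we sample the rows of both matrices with a shared hash, as in [9], and detect growing rows by subsampled heavy-hitter sketches, as in [11]. The difficulty is that the errors of these sketches depend on the sample itself. We define each row's probability from what the sketch *would* report if that row were sampled, which makes the estimator exactly unbiased. We then bound the estimator entrywise by one built from independent samples. For nonnegative matrices, an entrywise bound implies a spectral bound.

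## 3 Main Result

**Definition 1.** *A count stream is a sequence of at most $N$ updates, each adding $+1$ (an insertion) or $-1$ (a deletion) to one entry of $A$ or $B$. Entries start at zero and never become negative. The final matrices satisfy $\|A\|_F^2\le\rho\|A\|^2$ and $\|B\|_F^2\le\rho\|B\|^2$.*

*An algorithm knows $d,n,N,\rho,\epsilon$ and $r\ge1$, and has free read-only access to a random string. It solves a class of streams if, on each of them, its output has rank at most $r$ and satisfies (1) with probability at least $2/3$. Its memory is the largest number of bits that it keeps between updates.*

For the lower bounds, $\epsilon_0>0$ is a small absolute constant, $\rho$ is an integer, and

$$2\le\rho\le n,\qquad 0<\epsilon\le\epsilon_0,\qquad d\ge n\rho/\epsilon^2,\qquad N\ge(n/\epsilon)^6.\tag{4}$$

**Theorem 1.** *Assume (4), and allow deletions. A one-pass algorithm needs*

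*(a) $\Omega(n\rho\,\epsilon^{-2}\log N)$ bits to solve the streams for which $A^TB$ has rank at most one;*

*(b) $\Omega(n\rho\,\epsilon^{-2}\log N)$ bits to solve the streams with $A=B$, provided that $\rho\le\epsilon n$;*

*(c) $\Omega(n\rho\,\epsilon^{-2})$ bits to solve the streams for which $A^TB$ has rank at most one and all entries stay in $\{0,1\}$ at all times.*

**Theorem 2.** *Assume (4). A one-pass algorithm needs $\Omega((n+\rho^2)\epsilon^{-2})$ bits to solve the insertion-only streams for which $A^TB$ has rank at most one and all entries lie in $\{0,1,2\}$.*

**Theorem 3.** *For $0<\epsilon<1$ and $1\le\rho\le n$, insertion-only count streams can be solved in one pass with $\widetilde O((n+\rho^2)\epsilon^{-2})$ bits.*

**Theorem 4.** *For $0<\epsilon<1$, insertion-only count streams can be solved in two passes with $\widetilde O(n\epsilon^{-2})$ bits, whatever their stable rank.*

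The guarantee in [18] also contains a multiple of $\|A^TB-(A^TB)_r\|_F$. That term vanishes in Theorems 1(a), 1(c) and 2, so allowing it does not help. Theorem 1(b) covers principal component analysis of a single count matrix. Theorems 2 and 4 show that saving the second pass can raise the memory from nearly linear to quadratic in $n$.

Theorem 1(c) also restricts methods that are only run on insertions. A linear sketch of $(A,B)$ supports deletions automatically. If its coefficients are integers bounded by a polynomial in $nd$, it therefore needs $\Omega(n\rho/(\epsilon^2\log(nd)))$ measurements under (4), even for $0/1$ matrices.

## 4 Proof

Let $L=\lceil\log_2(2ndN/\epsilon)\rceil$. All numbers stored by our algorithms are dyadic rationals of $O(L)$ bits. A probability is *negligible* if it can be made at most $2^{-CL}$, for any constant $C$, at a constant-factor cost in memory. Bounds of the form $2^{O(L)}$ never depend on this $C$. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. The sign $\lesssim$ means $\le$ up to a constant factor.

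We use three standard facts.

- **Monotonicity.** If $0\le X\le Y$, then $\|X\|\le\|Y\|$.
- **Chernoff's bound.** A sum of independent variables in $[0,b]$, with mean at most $\mu$, exceeds $x\ge6\mu$ with probability at most $2^{-x/b}$. The same holds for the norm of a sum of independent positive semidefinite $n\times n$ matrices, with an extra factor $n$, when $b$ and $\mu$ bound the norms of the terms and of the mean [16, Theorem 1.1].
- **Bernstein's inequality.** Let $Z$ be a random $n\times n$ matrix with $\|Z\|\le\tau$ and $\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\le v$. The average of $K$ independent copies is farther than $x$ from $\mathbb EZ$ with probability at most $2n\exp(-Kx^2/(2v+4\tau x/3))$ [16, Theorem 1.6].

The next three lemmas serve the upper bounds. The proofs of Theorems 1 and 2 do not depend on them.

For the first lemma, consider a fixed sequence of $2^{O(L)}$ updates, each belonging to a *key*. The *load* of key $\kappa$ is $c\|x_\kappa\|^2+y_\kappa$, where $c>0$ is fixed and the vector $x_\kappa$ and the scalar $y_\kappa$ start at zero. An update adds given nonnegative amounts to one coordinate of $x_\kappa$ and to $y_\kappa$.

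Let $\phi(u)$ be the load of the key of update $u$ just after $u$, and let $\phi_\kappa$ be the final load of $\kappa$. Assume $2^{-\Lambda}\le\phi(u)\le2^\Lambda$ for an integer $\Lambda=O(L)$. Let the values $h(\kappa)$ be independent and uniform on $[0,1]$.

**Lemma 2.** *For every $R\ge1$, there are random labels $p(u)\in\{2^{-\Lambda},2^{-\Lambda+1},\dots,2^\Lambda\}$ and a one-pass procedure using $\widetilde O(R)$ bits with the following properties, where $\kappa$ is the key of $u$.*

*(i) The label $p(u)$ is determined by the sequence, the procedure's coins, and the values $h(\kappa')$ for $\kappa'\ne\kappa$.*

*(ii) When $u$ arrives, the procedure decides whether $h(\kappa)\le p(u)$. If so, we call $u$ accepted, and the procedure learns $p(u)$.*

*(iii) Suppose $\sum_\kappa\min\{1,\phi_\kappa\}\le R$. Then, except with negligible probability, $\phi(u)/2\le p(u)\le4\phi(u)$ for all $u$, and only $O(R+L)$ keys have an accepted update.*

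*Proof.* For each possible label $p$, keep a table of Count-Min type [8] for the keys with $h(\kappa)\le p$. It consists of $O(L)$ independent hashings of these keys into $w=O(R+L)$ buckets. Each bucket stores the sum of its $y_\kappa$, and an AMS sketch [2] with $O(L)$ counters for the concatenation of its $x_\kappa$. Except with negligible probability, this gives an estimate between the bucket's load and twice that load.

Let $E_p(u)$ be the smallest estimate among the buckets of $\kappa$ just after $u$, *in the run where $\kappa$ belongs to table $p$ regardless of $h(\kappa)$*. Define $p(u)$ as the largest $p$ with $E_p(u)\ge p$, or as $2^{-\Lambda}$ if there is none. This gives (i). For every $p\ge h(\kappa)$, the hypothetical table is the real one, so the procedure knows $E_p(u)$. This gives (ii).

For (iii), a union bound lets us assume that all estimates used in the definitions of the $E_p(u)$ are accurate. Then $E_p(u)\ge\phi(u)$, so $p(u)\ge\phi(u)/2$. For the other direction, consider

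$$\sum_{\kappa':\,h(\kappa')\le p}\min\{1,4\phi_{\kappa'}/p\}.$$

Its mean is at most $4R$. By Chernoff's bound it is at most $w/2$, except with negligible probability.

If the other keys in a bucket of $\kappa$ have total load above $p/4$, their terms in this sum add up to at least $1$. By Markov's inequality, this has probability at most $1/2$ in each hashing. So, except with negligible probability, $E_p(u)\le2(\phi(u)+p/4)$ for all $u$ and $p$. This is less than $p$ whenever $p>4\phi(u)$, and hence $p(u)\le4\phi(u)$.

Finally, every key with an accepted update then has $h(\kappa)\le4\phi_\kappa$. The expected number of keys with this property is at most $4R$, and Chernoff's bound applies again. □

**Lemma 3.** *Let a matrix $X$, with rows $x_t\in\mathbb R^n$, be built by a fixed sequence of $2^{O(L)}$ increments of a common size $\omega>0$. Let $0<q\le1$ and $R\ge1$, where $\omega$ and $q$ are powers of two between $2^{-O(L)}$ and $2^{O(L)}$. A one-pass procedure outputs $\widehat X\ge0$, with entries at most $2^{O(L)}$, such that $\mathbb E\widehat X=X$.*

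*Suppose further that $X$ has at most $R$ nonzero rows and that*

$$\sum_t\min\Big\{n,\ \frac{\rho\|x_t\|^2+\|x_t\|_1^2}{q}\Big\}\le R.\tag{5}$$

*Then, except with negligible probability, the procedure uses $\widetilde O(R)$ bits and $\widehat X\le\overline X$. Here $\overline X\ge0$ is a random matrix with independent entries that satisfies*

$$\mathbb E\overline X=8X,\qquad \operatorname{Var}\overline X_{ti}\lesssim Lq/\rho,\qquad\sum_i\operatorname{Var}\overline X_{ti}\lesssim Lq.\tag{6}$$

*Proof.* Count the updates of each nonzero row exactly. Let $u_1,u_2,\dots$ be the updates of entry $(t,i)$, and suppose that $u_k$ is the $w_k$-th update of row $t$. Apply Lemma 2 with entries as keys and with loads

$$\phi(u_k)=\frac{\omega^2}{q}\big(\rho k^2+w_1+\dots+w_k\big).$$

For each accepted update $u$, add $\omega/\min\{1,p(u)\}$ to the corresponding entry of $\widehat X$. By Lemma 2(i), $\mathbb E\widehat X=X$.

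Row $t$ has at most $n$ keys, and their final loads sum to at most $(\rho\|x_t\|^2+\|x_t\|_1^2)/q$. So (5) lets us use Lemma 2(iii), which gives the memory bound. With $\pi(u)=\min\{1,4\phi(u)\}$, it also gives $\pi(u)/8\le\min\{1,p(u)\}\le\pi(u)$. Hence $\widehat X\le\overline X$, where

$$\overline X_{ti}=8\omega\sum_k\frac{\mathbb 1[h(t,i)\le\pi(u_k)]}{\pi(u_k)}.$$

The numbers $\pi(u)$ are deterministic, so these entries are independent, with mean $8X_{ti}$.

For $j\le k$, the covariance of the $j$-th and $k$-th fractions is $1/\pi(u_k)-1\le1/(4\phi(u_k))$. Therefore

$$\operatorname{Var}\overline X_{ti}\le32q\sum_k\frac{k}{\rho k^2+w_1+\dots+w_k}.$$

Keeping only $\rho k^2$ in the denominator gives $O(Lq/\rho)$. Using instead $w_1+\dots+w_k\ge\frac k2w_{\lceil k/2\rceil}$ gives the bound $128q\sum_k1/w_k$. Across the entries of one row, the $w_k$ are distinct positive integers of size $2^{O(L)}$. These bounds therefore sum to $O(Lq)$. □

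Call an input *normalized* if $A$ and $B$ come from an insertion-only stream, each divided by a known power of two in $[1,2N]$, and

$$\|A\|,\|B\|\le1,\qquad\|A\|_F^2,\|B\|_F^2\le\rho.$$

**Lemma 4.** *Suppose that on every normalized input, a procedure outputs $Z$ with $\mathbb EZ=A^TB$ and $\|Z\|\le2^{O(L)}$. Suppose also that there is an event $\mathcal E$, whose complement is negligible, on which the procedure uses at most $s$ bits, and that*

$$\|\mathbb E\,\mathbb 1_{\mathcal E}ZZ^T\|,\ \|\mathbb E\,\mathbb 1_{\mathcal E}Z^TZ\|\le v=L^{O(1)}.\tag{7}$$

*Then insertion-only count streams can be solved with $\widetilde O(s/\epsilon^2)$ bits and the same number of passes.*

*Proof.* We truncate singular values, in the manner of Minsker [13]. Run $K=O(vL/\epsilon^2)$ independent copies, and abort any copy that exceeds $s$ bits. In each output, replace every singular value above $\tau=v/\epsilon$ by $\tau$. Return the average.

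On a normalized input, all outputs agree with the corresponding $Z^*=\mathbb 1_{\mathcal E}Z$, except with negligible probability. Also $\|\mathbb EZ^*-A^TB\|\le2^{O(L)}\Pr[\mathcal E^c]\le\epsilon$. Put

$$H=\begin{pmatrix}0&Z^*\\Z^{*T}&0\end{pmatrix}.$$

Truncating $Z^*$ replaces $H$ by the matrix $H'$ obtained by clipping its eigenvalues to $[-\tau,\tau]$. Since $-H^2/\tau\preceq H-H'\preceq H^2/\tau$, the mean moves by at most $v/\tau=\epsilon$. Since $H'^2\preceq H^2$, the second moments remain at most $v$. By Bernstein's inequality, the average is within $3\epsilon$ of $A^TB$, except with negligible probability.

It remains to normalize. If either count matrix is zero, output zero. Otherwise both norms lie in $[1,N]$. Run the method above in parallel on $(A/\alpha,B/\beta)$, for all powers of two $\alpha,\beta\in[1,2N]$. This input is normalized whenever $\alpha\ge\|A\|$ and $\beta\ge\|B\|$. Also run it on each $(A/\alpha,A/\alpha)$ and $(B/\beta,B/\beta)$ with error $1/10$. Except with negligible probability, all runs on normalized inputs succeed.

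After the stream, start from the largest $\alpha$, and halve it as long as the estimate of $A^TA/\alpha^2$ has norm at most $1/8$. Each halving preserves $\alpha\ge\|A\|$, because $1/8+1/10<1/4$. When we stop, $\|A\|^2/\alpha^2\ge1/40$, so $\alpha\le7\|A\|$. Choose $\beta$ in the same way. The run for $(\alpha,\beta)$ gives $A^TB$ up to $O(\epsilon)\|A\|\|B\|$. Rescale $\epsilon$ and apply (2). □

We now turn to the theorems, beginning with the lower bounds.

*Proof of Theorem 1.* Set

$$m=n-1,\qquad g=\Big\lfloor\frac{\sqrt m}{2000\,\epsilon}\Big\rfloor,\qquad D=\Big\lfloor\frac{\rho g^2}{12}\Big\rfloor=\Theta\Big(\frac{n\rho}{\epsilon^2}\Big).$$

If $\epsilon_0$ is small enough, then $\epsilon g^2\ge10m$ and $D\ge\max\{m,g\}$. Let $S=\lfloor\frac12\log_2N\rfloor$ in parts (a) and (b), and let $S=1$ in part (c).

**The streams.** Alice draws $X$ uniformly from $\{0,\dots,2^S-1\}^{D\times m}$. She inserts it into the first $D$ rows and $m$ columns of $A$, and sends the memory state $\Sigma$ to Bob. Independently, draw $z_1,\dots,z_D$ uniformly from $[m]$, and put $Y_t=X_{t,z_t}$. Bob's side information $W$ consists of the algorithm's random string, all the $z_t$, and all entries of $X$ other than the $Y_t$.

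Fix $s\in[S]$ and $t\in[D]$, and let $Q=2^s$. Suppose that Bob is also told $\lfloor Y_{t'}/Q\rfloor$ for every $t'$. He can then delete counts, in a fixed order of positions, until

- row $t$ is row $t$ of $X$ reduced modulo $Q$;
- every other row $t'$ is zero, except for the value $Y_{t'}\bmod Q$ in column $z_{t'}$.

In parts (a) and (b), he next raises $A_{t,n}$ to $Qg$. In part (c), he instead inserts $Q^2g^2=4g^2$ ones into column $n$, in unused rows. In parts (a) and (c), he finishes by setting $B=e_te_1^T$, so that $A^TB$ has rank at most one. In part (b), both players apply every update to both matrices.

By (4), there are enough rows, and the stream has length at most $2^{S+2}Dn\le N$. Moreover $\|A\|\ge Qg$ and $\|A\|_F^2\le Q^2(g^2+m+D)$. The stable rank of $A$ is thus at most $1+\rho/6\le\rho$, so the stream is always admissible.

The essential property is that **the stream is a function of $X$ and $(z_{t'})_{t'\ne t}$ only**. In particular, $z_t$ is independent of the stream and the output.

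**Estimating row $t$.** Let $\theta=g^2$ in parts (a) and (c), and $\theta=\epsilon g^2$ in part (b). The number of $z_{t'}$ equal to a given column has mean $D/m\le\rho g^2/(6n)\le\theta/6$. By Chernoff's bound, all these numbers are at most $\theta$, except with probability $m2^{-\theta}\le0.01$.

Assume that this event occurs. The rows in $[D]\setminus\{t\}$ form a matrix $A'$ whose columns have disjoint supports, so $\|A'\|^2\le Q^2\theta$. Consequently

$$\|A\|^2\le Q^2(g^2+m+\theta)\le3Q^2g^2.$$

In parts (a) and (c), the first column of $A^TB$ is $a_t$, and (1) gives it up to error $\epsilon\|A\|$. In part (b), the last column of $A^TA$ is $Qg\,a_t$. The right side of (1) is then at most $\|A'\|^2+\epsilon\|A\|^2\le4\epsilon Q^2g^2$, because $A^TA=a_ta_t^T+A'^TA'$.

In all three parts, Bob thus reads from the output a vector $\widehat a$ such that, with probability at least $2/3-0.01$,

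$$\|\widehat a-a_t\|\le4\epsilon Qg\le Q\sqrt m/500.\tag{8}$$

**Recovering a bit.** Under (8), at most $m/25$ coordinates have error above $Q/100$. Since $z_t$ is independent of $(\widehat a,a_t)$, it is one of these coordinates with probability at most $0.04$.

The true value in coordinate $z_t$ is $Y_t\bmod Q$, which is uniform on $\{0,\dots,Q-1\}$. At most $4x$ integers lie within distance $x$ of a half-integer. So this value is within $Q/100$ of $(Q-1)/2$ with probability at most $0.04$.

Let $\xi_{s,t}$ be the $s$-th least significant bit of $Y_t$. By comparing $\widehat a_{z_t}$ with $(Q-1)/2$, Bob guesses $\xi_{s,t}$ with probability at least $2/3-0.09>0.57$.

**Counting information.** Bob's guess uses only $\Sigma$, $W$ and the higher bits $\xi_{>s}=(\xi_{s',t'})_{s'>s,\,t'\in[D]}$. The $SD$ bits $\xi_{s,t}$ are uniform, mutually independent, and independent of $W$. The chain rule and Fano's inequality give

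$$SD-H(\Sigma)\le H(\xi\mid\Sigma,W)\le\sum_{s,t}H(\xi_{s,t}\mid\Sigma,W,\xi_{>s})\le SD\cdot H_2(0.43)\le0.99\,SD,$$

where $H_2$ is the binary entropy. Hence the memory is $\Omega(SD)$, which proves all three parts. □

*Proof of Theorem 2.* Run a constant number of copies of the algorithm, and return the output whose median distance to the outputs is smallest. On products of rank at most one, this has error at most $3\epsilon\|A\|\|B\|$, except with probability $0.001$.

Let $m=\lfloor(100\epsilon)^{-2}\rfloor$. For a length $J$ chosen below, the Gilbert–Varshamov bound gives a code in $\{1,2\}^J$ with $2^{\Omega(J)}$ words and minimum Hamming distance at least $J/4$. Split the coordinates into groups of equal size. Two distinct words then differ on at least an eighth of a random group with probability at least $1/7$.

Alice inserts a matrix $A(x)$ that encodes a word $x$, and Bob inserts a random matrix $B$. In each of two cases, we give a bound $\Delta$ on $3\epsilon\|A(x)\|\|B\|$ such that

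$$\Pr_B\big[\|(A(x)-A(x'))^TB\|>2\Delta\big]\ge1/84\qquad\text{for all words }x\ne x'.\tag{9}$$

This suffices. Fix the random string so that the failure probability, averaged over $x$ and $B$, is at most $0.001$. At least half of the words then fail with probability at most $0.002$ over $B$. No two of them lead to the same memory state, by (9) and $0.004<1/84$. So the memory is $\Omega(J)$.

**Case 1: $J=mn$.** Arrange $x$ as an $m\times n$ matrix $A(x)$, padded with zero rows, and take its $m$ rows as the groups. If its mean entry is $\mu\ge1$, then $\|A\|_F^2\le2mn\mu\le2mn\mu^2\le2\|A\|^2$. The stable rank is thus at most $2$.

Let $B=e_te_1^T$ for a uniform $t\in[m]$. Since $\|A\|\le2\sqrt{mn}$, we may take $\Delta=0.06\sqrt n$. With probability at least $1/7$, the two products differ by at least $\sqrt{n/8}>2\Delta$.

**Case 2: $J=\rho^2m$.** Here we use random subset sums, as in gap-Hamming lower bounds [17]. Index coordinates and rows by $(i,j,l)\in[\rho]\times[\rho]\times[m]$, and group them by $i$. Row $(i,j,l)$ of $A(x)$ is $x_{ijl}e_i^T$.

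Bob picks a uniform $i$ and independent uniform bits $y_{jl}\in\{0,1\}$. For this $i$, he sets row $(i,j,l)$ of $B$ to $y_{jl}e_j^T$, and he leaves all other rows zero. Both matrices have rank at most $\rho$, and only row $i$ of $A^TB$ can be nonzero. Since $\|A\|\le2\sqrt{\rho m}$ and $\|B\|\le\sqrt m$, we may take $\Delta=0.06\sqrt{\rho m}$.

The squared distance between the two products is

$$G=\sum_jV_j^2,\qquad V_j=\sum_l(x_{ijl}-x'_{ijl})\,y_{jl}.$$

Fix a group $i$ on which the words differ in at least $\rho m/8$ places. Then $\mathbb EG\ge\rho m/32$. Each $V_j$ is a constant plus a Rademacher sum, so $\mathbb EV_j^4\le3(\mathbb EV_j^2)^2$. Minkowski's inequality gives $\mathbb EG^2\le3(\mathbb EG)^2$. By the Paley–Zygmund inequality, $G\ge\rho m/64>(2\Delta)^2$ with probability at least $1/12$. This proves (9).

Together, the two cases give $\Omega((n+\rho^2)/\epsilon^2)$. □

*Proof of Theorem 3.* Round $\rho$ up to a power of two. We construct the procedure required by Lemma 4, so assume that the input is normalized.

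**The estimator.** In the *row stage*, apply Lemma 2 to $A$ and to $B$ separately, with $R=\rho^2$. The keys are the rows, and the load of a row is $\rho$ times its current squared norm. Both applications use the same values $h(t)$.

For each of the $O(L^2)$ pairs of labels $(p,p')$, set

$$q=q(p,p')=\min\Big\{1,\ p,\ p',\ \frac{\max\{p,p'\}}{\rho}\Big\}.\tag{10}$$

Let $A_{pp'}$ consist of the updates of $A$ that have label $p$ and lie in a row with $h(t)\le q$. Define $B_{pp'}$ in the same way, using label $p'$. Since $q\le\min\{p,p'\}$, these updates are accepted, so they can be recognized on arrival.

Feed each of these matrices to an independent copy of Lemma 3, with parameter $q$ and with $R=C(\rho^2+nL)$ for a large constant $C$. Output

$$Z=\sum_{p,p'}Z_{pp'},\qquad Z_{pp'}=\frac1{q(p,p')}\widehat A_{pp'}^{\,T}\widehat B_{pp'}.$$

Then $\|Z\|\le2^{O(L)}$.

**Mean.** Given the row stage, the mean of $Z$ is $\sum q^{-1}A_{pp'}^TB_{pp'}$. Consider an update $u$ of $A$ and an update $u'$ of $B$ in the same row $t$. Their contribution to $A^TB$ appears in this sum with weight $\mathbb 1[h(t)\le q]/q$, where $q=q(p(u),p(u'))$. By Lemma 2(i), this $q$ is independent of $h(t)$. So the weight has mean one, and $\mathbb EZ=A^TB$.

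**Memory.** For each $q$, the sum

$$\sum_{t:\,h(t)\le q}\min\Big\{n,\ \frac{\rho\|a_t\|^2+\|a_t\|_1^2}{q}\Big\}$$

has independent terms in $[0,n]$. By (3), its mean is at most $\rho^2+n$. It is therefore at most $C(\rho^2+nL)$, except with negligible probability, and the same holds for $B$.

Let $\mathcal E_1$ be the event that these bounds hold and that both conclusions of Lemma 2(iii) hold in the row stage. On $\mathcal E_1$, every $A_{pp'}$ and $B_{pp'}$ meets the hypotheses of Lemma 3. Let $\mathcal E\subseteq\mathcal E_1$ be the event that, in addition, every copy of Lemma 3 obeys its memory bound and satisfies $\widehat X\le\overline X$. The complement of $\mathcal E$ is negligible, and on $\mathcal E$ the memory is $\widetilde O(n+\rho^2)$.

**Second moment.** Fix $(p,p')$, and write $P=\max\{p,p'\}$ and $\delta_t=\mathbb 1[h(t)\le q]$. Let $F$ be the matrix formed by the updates of $A$ with $p/4\le\phi(u)\le2p$. Define $F'$ from $B$ and $p'$ in the same way. Let $V$ be the set of rows that are nonzero in both, and set all other rows of $F$ and $F'$ to zero. These matrices are deterministic, and $\|F\|,\|F'\|\le1$ by monotonicity.

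Row $f_t$ of $F$ is at most row $t$ of $A$ as it stood after the last update included in $f_t$. Hence $\|f_t\|^2\le2p/\rho$, and likewise $\|f_t'\|^2\le2p'/\rho$. Every $t\in V$ has $\rho\|a_t\|^2\ge p/4$ and $\rho\|b_t\|^2\ge p'/4$. It follows that

$$|V|\le\frac{4\rho^2}{P},\qquad\|F\|^2\le\min\Big\{1,\frac{8\rho p}{P}\Big\},\qquad\mu:=\max_t\|f_t'\|^2\le\min\Big\{1,\frac{2p'}\rho\Big\}.\tag{11}$$

Condition on an outcome of the row stage in $\mathcal E_1$. For $t\in V$, row $t$ of $A_{pp'}$ is at most $\delta_tf_t$, and row $t$ of $B_{pp'}$ is at most $\delta_tf_t'$. For $t\notin V$, one of these two rows is zero. Let $\bar x_t$ and $\bar y_t$ be the rows of the dominating matrices from Lemma 3. On $\mathcal E$,

$$0\le Z_{pp'}\le U:=\frac1q\sum_{t\in V}\delta_t\,\bar x_t\bar y_t^T.$$

The vectors $\bar x_t,\bar y_t$ are conditionally independent and have independent entries. By (6), entrywise,

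$$\mathbb E[UU^T\mid\text{row stage}]\lesssim\sum_{s\ne t}\frac{\delta_s\delta_t}{q^2}\langle f_s',f_t'\rangle f_sf_t^T+\sum_{t\in V}\frac{\delta_t}{q^2}(\mu+Lq)\Big(f_tf_t^T+\frac{Lq}\rho I\Big).$$

The right side is nonnegative, and it depends on the row stage only through the independent Bernoulli variables $\delta_t$. We may therefore drop the restriction to $\mathcal E_1$ and average:

$$\mathbb E\,\mathbb 1_{\mathcal E}Z_{pp'}Z_{pp'}^T\lesssim F^TF'F'^TF+\Big(\frac\mu q+L\Big)\Big(F^TF+\frac{Lq|V|}\rho I\Big).\tag{12}$$

By (10) and (11), $q|V|/\rho\le4$ and $\mu|V|/\rho\le8$. It remains to bound $\mu\|F\|^2/q$, according to which term attains the minimum in (10).

- If $q=1$, it is at most $1$.
- If $q=p'$ or $q=P/\rho$, then $q\ge p'/\rho$, so it is at most $2$.
- If $q=p$, it is at most $\frac{2p'}{\rho p}\cdot\frac{8\rho p}{P}\le16$.

By monotonicity, the left side of (12) has norm $O(L^2)$.

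For a unit vector $x$, the triangle inequality in $L_2$ over the $O(L^2)$ pairs now gives $(\mathbb E\,\mathbb 1_{\mathcal E}\|Z^Tx\|^2)^{1/2}=O(L^3)$. The construction is symmetric in $A$ and $B$, so the same bound holds for $Zx$. Thus (7) holds with $v=O(L^6)$, and Lemma 4 completes the proof. □

*Proof of Theorem 4.* We use Lemma 4 with $\rho=n$, which is no restriction on the input.

In the first pass, apply Lemma 2 to the joint stream, with rows as keys and $R=2n$. The load of row $t$ is the current value of $\|a_t\|^2+\|b_t\|^2$. For a row that receives updates, let $q_t$ be the largest power of four not exceeding $\min\{1,\max_up(u)\}$, where $u$ ranges over those updates. Keep the row if $h(t)\le q_t$. By Lemma 2(ii), we learn which rows are kept, together with their $q_t$.

Let $X$ and $Y$ consist of the kept rows $a_t/\sqrt{q_t}$ and $b_t/\sqrt{q_t}$. Since $q_t$ is independent of $h(t)$, we have $\mathbb EX^TY=A^TB$.

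Put $\pi_t=\min\{1,4\phi_t\}$. Except with negligible probability, $O(n+L)$ rows are kept and $\pi_t/16\le q_t\le\pi_t$ for all $t$. In that case

$$X^TX\preceq16\sum_t\frac{\mathbb 1[h(t)\le\pi_t]}{\pi_t}\,a_ta_t^T.$$

The terms of the sum are independent and have norm at most $1$, and the sum has mean $A^TA$. By Chernoff's bound, $\|X\|^2=O(L)$ except with negligible probability. The same holds for $Y$.

In the second pass, maintain all row and column sums of $X$ exactly. Suppose that an update adds $\omega$ to an entry of $X$, after which its row sum is $\sigma$ and its column sum is $\sigma'$. Keep it independently with probability $\min\{1,\omega(\sigma+\sigma')\}$, and divide it by that probability. This gives an unbiased estimate $\widehat X$. Construct $\widehat Y$ independently in the same way, and output $Z=\widehat X^T\widehat Y$. Then $\mathbb EZ=A^TB$ and $\|Z\|\le2^{O(L)}$.

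Condition on a first pass for which the bounds above hold. The expected number of kept updates of $X$ is at most $\|X\mathbf 1\|^2+\|X^T\mathbf 1\|^2=\widetilde O(n)$, and similarly for $Y$. So the memory is $\widetilde O(n)$, except with negligible probability.

Each update has variance at most $\omega/(\sigma+\sigma')$, and these variances sum to $O(L)$ along every row and column. Hence $\mathbb E\widehat X^T\widehat X$ and $\mathbb E\widehat X\widehat X^T$ have norm $O(L)$, and the same holds for $\widehat Y$. By independence,

$$\mathbb EZZ^T=\mathbb E\big[\widehat X^T\,\mathbb E[\widehat Y\widehat Y^T]\,\widehat X\big]\preceq O(L^2)\,I,$$

and likewise for $Z^TZ$. Thus (7) holds with $v=O(L^2)$, where $\mathcal E$ is the event that the first-pass bounds and the memory bound all hold. Lemma 4 completes the proof. □
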